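\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\Proj}{\mathcal P}

\title{\LARGE\bf A Short Convergence Proof for Stochastic Quasi-Variational
Inequalities with Quadratic Growth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Alizadeh and Jalilzadeh stated a linear error bound for an inexact extra-gradient
method for Stochastic Quasi-Variational Inequalities (SQVI) with quadratic growth.
We derive this bound, with the same constants, from one contraction estimate and
two triangle inequalities. The statement as printed is false, and we prove it with
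four corrections, each justified by a counterexample. The corrected theorem
contains every case established by the original argument and covers all convex
solution sets. For arbitrary solution sets, one more triangle inequality gives a
bound with modified constants.
\end{abstract}

\section{Introduction}
A Quasi-Variational Inequality (QVI) is a variational inequality whose feasible set
moves with the unknown, as happens in Nash games with shared resources. Let
$X\subseteq\mathbb R^n$ be convex and compact, let $K(x)\subseteq X$ be nonempty,
closed and convex for each $x\in X$, and let $F(x)\triangleq\mathbb E[G(x,\xi)]$ map
$X$ to $\mathbb R^n$. The stochastic problem asks for $x^*\in K(x^*)$ with
\begin{equation}\label{sqvi}\tag{\bf SQVI}
\langle F(x^*),y-x^*\rangle\ge0,\qquad\forall y\in K(x^*).
\end{equation}

For strongly monotone $F$ and slowly moving $K$, a suitable projected gradient step
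is a contraction \cite{NO,NS}. This fact underlies the relaxed methods of
Mijajlovi\'c, Ja\'cimovi\'c and Noor \cite{MJN} and the inertial method of
\cite{YJS}. A linear rate for strongly monotone stochastic problems was given in
\cite{AOJ}. Alizadeh and Jalilzadeh \cite{AJ} replaced strong monotonicity by
quadratic growth, which permits many solutions. Their main result,
\cite[Theorem~1]{AJ}, bounds the distance to the solution set for an inexact
stochastic version of the two-step method of \cite{MJN}. That result is the subject
of this paper. We know of no other approach to proving it.

\subsection{Outline of the Paper}
Section~\ref{sec:contrib} describes the results, and Section~\ref{sec:prelim}
contains the assumptions and the only lemma. The main theorem is proved in
Section~\ref{sec:method}. The counterexamples in Section~\ref{sec:examples} and the
Appendix concern the printed statement and play no part in the proof.
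Section~\ref{sec:conclusion} records what remains open.

\section{Contributions}\label{sec:contrib}
The proof in \cite{AJ} expands each of the two noisy projection steps around the
solution nearest to the current iterate. We instead regard both steps as perturbed
evaluations of one deterministic map, and estimate that map once. Each step is
compared with its own nearest solution, and the two solutions are averaged just as
the algorithm averages its points. The proof takes two displays after the lemma. It
uses neither monotonicity nor any property of the noise.

We do not prove \cite[Theorem~1]{AJ} literally as printed, since it is false.
Three corrections are elementary: two error labels are interchanged, an absolute
value is missing, and one assumption is stated on too small a set. The fourth is
substantive, because the original proof applies quadratic growth at a solution that
need not be the nearest one. Our theorem holds whenever that step is valid, and also
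whenever the solution set is convex. Remark~\ref{rem:compare} gives the exact
comparison.

\section{Preliminaries}\label{sec:prelim}
\subsection{Notations}
We write $\|\cdot\|$ for the Euclidean norm and its operator norm, and $X^*$ for the
solution set of \eqref{sqvi}. The projection $\Proj_C$ onto a nonempty closed convex
set $C$ is nonexpansive, and $y=\Proj_C[z]$ if and only if $y\in C$ and
$\langle y-z,c-y\rangle\ge0$ for all $c\in C$. Hence, for any step-size $\eta>0$,
the set $X^*$ consists of the fixed points of
\[
S(x)\triangleq\Proj_{K(x)}[x-\eta F(x)].
\]

\subsection{Quadratic Growth Property}
The following notion from \cite{AJ} is an operator form of the quadratic gradient
growth condition of \cite{NNG}.
\begin{definition}\label{def:qg}
$F$ has quadratic growth (QG) with constant $\mu_F>0$ if each $x\in X$ has a nearest
point $\bar x$ in $X^*$ such that
\begin{equation}\label{qg}
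\langle F(x)-F(y),x-y\rangle\ge\mu_F\|x-y\|^2
\end{equation}
holds for $y=\bar x$.
\end{definition}
A bar always denotes such a nearest point, so
$\|x-\bar x\|=\operatorname{dist}(x,X^*)$.

\subsection{Assumptions and Technical Lemma}
\begin{assumption}\label{as:F}
$X^*$ is nonempty, and $F$ is $L$-Lipschitz on $X$ and has QG with constant
$\mu_F\le L$.
\end{assumption}
\begin{assumption}\label{as:K}
For some $\gamma>0$, we have
$\|\Proj_{K(x)}[z]-\Proj_{K(y)}[z]\|\le\gamma\|x-y\|$ whenever $x,y\in X$ and
$z\in\mathbb R^n$.
\end{assumption}
Put $\beta\triangleq\gamma+\sqrt{1+L^2\eta^2-2\eta\mu_F}$. The parameter conditions
of \cite{AJ} are
\begin{equation}\label{step}
\Big|\eta-\frac{\mu_F}{L^2}\Big|<\frac{\sqrt{\mu_F^2-L^2(2\gamma-\gamma^2)}}{L^2},
\qquad \gamma+\sqrt{1-\mu_F^2/L^2}<1 .
\end{equation}
Together they say exactly that $\beta<1$. Indeed, the first rearranges to
$1+L^2\eta^2-2\eta\mu_F<(1-\gamma)^2$, and the left side of the second lies between
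$\gamma$ and $\beta$.

The next lemma is the classical contraction estimate of the strongly monotone theory
(see \cite{NO,NS,MJN} or \cite[(17)--(19)]{YJS}), stated for a single pair of
points.
\begin{lemma}\label{lem}
Under Assumptions~\ref{as:F} and~\ref{as:K}, if $x\in X$ and $y\in X^*$ satisfy
\eqref{qg}, then $\|S(x)-y\|\le\beta\|x-y\|$.
\end{lemma}
\begin{proof}
Let $z=y-\eta F(y)$, so that $y=\Proj_{K(y)}[z]$. Nonexpansiveness and
Assumption~\ref{as:K} give
\[
\|S(x)-y\|\le\|S(x)-\Proj_{K(x)}[z]\|+\gamma\|x-y\|
\le\|x-y-\eta(F(x)-F(y))\|+\gamma\|x-y\|.
\]
By \eqref{qg} and Lipschitz continuity,
$\|x-y-\eta(F(x)-F(y))\|^2\le(1-2\eta\mu_F+L^2\eta^2)\|x-y\|^2$.
\end{proof}

\section{Extra-Gradient Method}\label{sec:method}
Fix $x_0\in X$, $\alpha\in(0,1)$ and $b\ge0$. The iEG-SQVI method
\cite[Algorithm~1]{AJ} is the following inexact Ishikawa iteration \cite{I} for $S$:
\begin{equation}\label{alg}
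\begin{aligned}
d_k&=\Proj_{K(x_k)}[x_k-\eta(F(x_k)+w_k)]+e_k,
&\qquad u_k&=(1-b)x_k+b\,d_k,\\
s_k&=\Proj_{K(u_k)}[u_k-\eta(F(u_k)+w'_k)]+e'_k,
& x_{k+1}&=(1-\alpha)x_k+\alpha s_k .
\end{aligned}
\end{equation}
Here $w_k,w'_k$ are the errors made by replacing $F$ with an average of $N_k$
samples of $G$. The vectors $e_k,e'_k$ are the errors left by $t_k$ steps of an
inner projection solver. As in \cite{AJ}, the points $x_k,u_k$ are understood to lie
in $X$, where $F$ and $K$ are defined. This is automatic if $b\le1$ and the solver
returns points of $X$. By nonexpansiveness,
\begin{equation}\label{err}
\|d_k-S(x_k)\|\le\delta_k\triangleq\|e_k\|+\eta\|w_k\|,\qquad
\|s_k-S(u_k)\|\le\delta'_k\triangleq\|e'_k\|+\eta\|w'_k\| .
\end{equation}
We write $r_k\triangleq\|x_k-\bar x_k\|$ for the distance from $x_k$ to $X^*$.

\subsection{Convergence Analysis}
We first prove the pathwise bound and then read off the rate and complexity.
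\begin{theorem}\label{thm}
Let Assumptions~\ref{as:F} and~\ref{as:K} hold, and let $\{x_k\}$ be generated by
\eqref{alg}. Suppose that either
\begin{center}
{\rm(a)} $X^*$ is convex,\qquad or\qquad
{\rm(b)} every pair $(u_k,\bar x_k)$ satisfies \eqref{qg}.
\end{center}
Then, with $q\triangleq\alpha\big[1-\beta(|1-b|+\beta b)\big]$, every $T\ge1$
satisfies
\begin{equation}\label{main}
r_T\le(1-q)^Tr_0+\alpha\beta b\sum_{k=0}^{T-1}(1-q)^{T-k-1}\delta_k
+\alpha\sum_{k=0}^{T-1}(1-q)^{T-k-1}\delta'_k .
\end{equation}
If $b\le1$ and \eqref{step} holds, then $q=\alpha(1-\beta)(1+\beta b)\in(0,1)$.
\end{theorem}
\begin{proof}
Take $y_k=\bar u_k$ in case (a) and $y_k=\bar x_k$ in case (b). In both cases
$(u_k,y_k)$ satisfies \eqref{qg}, and $(1-\alpha)\bar x_k+\alpha y_k$ is a solution.
Comparing $x_{k+1}$ with this solution, and using Lemma~\ref{lem} and \eqref{err},
we get
\begin{equation}\label{one}
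r_{k+1}\le(1-\alpha)r_k+\alpha\|s_k-y_k\|
\le(1-\alpha)r_k+\alpha\big(\beta\|u_k-y_k\|+\delta'_k\big).
\end{equation}
By the choice of $y_k$, and then by Lemma~\ref{lem} and \eqref{err} at
$(x_k,\bar x_k)$,
\begin{equation}\label{two}
\|u_k-y_k\|\le\|u_k-\bar x_k\|\le|1-b|\,r_k+b\,(\beta r_k+\delta_k).
\end{equation}
Thus $r_{k+1}\le(1-q)r_k+\alpha\beta b\,\delta_k+\alpha\delta'_k$. Since
$q\le\alpha<1$, induction gives \eqref{main}. The last assertion follows from
$|1-b|=1-b$ and $\beta<1$.
\end{proof}
Averaging the two solutions in \eqref{one} is the standard argument that the
distance to a convex set is a convex function. In case (b), the proof is a
condensed form of the one in \cite{AJ}.

\begin{remark}[Comparison with the printed statement]\label{rem:compare}
In \cite[Theorem~1]{AJ}, the parameters satisfy \eqref{step}, $F$ is also monotone,
and the noise is unbiased with bounded variance. The remaining differences are the
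following.
\begin{enumerate}
\item[(i)] The printed bound interchanges $\delta_k$ and $\delta'_k$, because its
proof labels the errors in the order opposite to \cite[Definition~3]{AJ}. In the
labels of that proof, the error terms are exactly those of \eqref{main}.
\item[(ii)] The value $q=\alpha(1-\beta)(1+\beta b)$ is claimed for all
$0<b<1/(1-\beta)$, but the proof uses $|1-b|=1-b$. Theorem~\ref{thm} gives this value
for $b\le1$ and the correct value for $b>1$.
\item[(iii)] Assumption~\ref{as:K} is stated only for $z\in X$, but is applied at
gradient steps that may leave $X$. The form used here is the usual one
\cite[(13)]{YJS}.
\item[(iv)] Neither (a) nor (b) is listed, but \cite[(7)]{AJ} uses (b). It does not
follow from QG, as $\bar x_k$ need not be nearest to $u_k$. One could instead read
\cite[Definition~1]{AJ} as requiring \eqref{qg} for all pairs $(x',\bar x)$ with
$x',x\in X$. Then (b) is automatic and Theorem~\ref{thm} applies, although
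Lemma~\ref{lem} shows that this reading forces a unique solution.
\end{enumerate}
\end{remark}

\begin{corollary}[Increasing sample-size]\label{cor}
In Theorem~\ref{thm}, let $q>0$ and $\rho\in(1-q,1)$. Suppose that
$\mathbb E\|w_k\|^2,\mathbb E\|w'_k\|^2\le\nu^2/N_k$ and
$\|e_k\|^2,\|e'_k\|^2\le C/t_k^2$, where $N_k=\lceil\rho^{-2k}\rceil$ and
$t_k=\lceil\rho^{-k}\rceil$. Then $\mathbb E[r_T]=\mathcal O(\rho^T)$. Reaching
$\mathbb E[r_T]\le\epsilon$ takes $\mathcal O(\log(1/\epsilon))$ iterations,
$\mathcal O(1/\epsilon^2)$ samples and $\mathcal O(1/\epsilon)$ inner steps.
\end{corollary}
\begin{proof}
Both $\mathbb E[\delta_k]$ and $\mathbb E[\delta'_k]$ are at most
$(\sqrt C+\eta\nu)\rho^k$, and
$\sum_{k<T}(1-q)^{T-k-1}\rho^k\le\rho^T/(\rho+q-1)$. So \eqref{main} gives the rate.
Now take $\rho^T$ of order $\epsilon$, and use
$\sum_{k<T}N_k=\mathcal O(\rho^{-2T})$ and $\sum_{k<T}t_k=\mathcal O(\rho^{-T})$.
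\end{proof}

\subsection{Gradient Approach}
For $b=0$, iteration \eqref{alg} is the gradient method of \cite{AJ}. Here
$u_k=x_k$, so (b) is just QG. Under Assumptions~\ref{as:F} and~\ref{as:K},
Theorem~\ref{thm} therefore gives the bound of \cite[Theorem~2]{AJ}, with
$q=\alpha(1-\beta)$, whatever the shape of $X^*$.

\subsection{Nonconvex Solution Sets}
If neither (a) nor (b) is available, we can compare $x_{k+1}$ with $\bar u_k$
itself.
\begin{theorem}\label{thm:general}
Let Assumptions~\ref{as:F} and~\ref{as:K} and condition \eqref{step} hold, and let
$b\in[0,1]$. Put
$\tilde q\triangleq\alpha(1-\beta)(1+\beta b)-2(1-\alpha)\beta b$. Then, for every
$T\ge1$,
\[
r_T\le(1-\tilde q)^Tr_0+\sum_{k=0}^{T-1}(1-\tilde q)^{T-k-1}
\Big[\big(\alpha\beta+2(1-\alpha)\big)b\,\delta_k+\alpha\delta'_k\Big].
\]
Moreover, $\tilde q\in(0,1)$ for all $b\in[0,1]$ if $\alpha\ge1/(2-\beta)$, and for
all sufficiently small $b$ otherwise.
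\end{theorem}
\begin{proof}
Inequality \eqref{two} holds for $y_k=\bar u_k$ without convexity. Since
$\|x_k-d_k\|\le r_k+\beta r_k+\delta_k$, we obtain
\[
\|x_k-\bar u_k\|\le b\|x_k-d_k\|+\|u_k-\bar u_k\|\le r_k+2b(\beta r_k+\delta_k).
\]
As $r_{k+1}\le(1-\alpha)\|x_k-\bar u_k\|+\alpha\|s_k-\bar u_k\|$, inequality
\eqref{one} holds with the extra term $2(1-\alpha)b(\beta r_k+\delta_k)$. Since
$\tilde q\le q<1$, the bound follows by induction as before. If
$\alpha\ge1/(2-\beta)$, then $1-\alpha\le\alpha(1-\beta)$, so
$\tilde q\ge\alpha(1-\beta)(1-\beta b)>0$. Finally,
$\tilde q\to\alpha(1-\beta)>0$ as $b\to0$.
\end{proof}
When $\tilde q>0$, Corollary~\ref{cor} and its proof apply with $\tilde q$ in place
of $q$.

\section{Counterexamples}\label{sec:examples}
We show that undoing any one of the four corrections in Remark~\ref{rem:compare}
gives a false statement. Each example has no sampling noise and satisfies the printed
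hypotheses of \cite[Theorem~1]{AJ}, with QG as in Definition~\ref{def:qg}. In
particular $F$ is monotone, and \eqref{step} holds because $\beta<1$. We use the fact
that, for unit vectors $v,v'$, the norm $\|vv^\top-v'v'^\top\|$ is the sine of the
angle between them, and so is at most $\|v-v'\|$.

\begin{example}[Error labels and the range of $b$]
Let $X=K(x)=[-1,1]$, $F(x)=x$, $\mu_F=L=1$, $\gamma=1/10$ and $\eta=3/2$. Then
$X^*=\{0\}$, $S(x)=-x/2$ and $\beta=3/5$.

For (i), take $b=1$ and $x_0=0$, with $e_0=0$ and $e'_0=1$. Then $r_1=\alpha$, while
the printed bound is $3\alpha/5$.

For (ii), take $b=2<1/(1-\beta)$ and $x_0=1/2$, with no errors. Then $u_0=-1$ and
$s_0=1/2$, so $x_k=1/2$ for all $k$. The printed bound, however, tends to zero.
\end{example}

\begin{example}[The domain in Assumption~\ref{as:K}]
Let $X$ be the unit disc in $\mathbb R^2$. For $x\in X$ with first coordinate $t$,
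let $K(x)$ be the diameter in the direction $v(t)=(\cos(t/10),\sin(t/10))$. On $X$,
the projection onto $K(x)$ equals $v(t)v(t)^\top$. Thus the inequality in
Assumption~\ref{as:K} holds for $z\in X$ with $\gamma=1/10$.

Let $F(x)=x-(0,5)$ and $\mu_F=L=\eta=1$, so $\beta=1/10$. Then
$S(x)=5\sin(t/10)\,v(t)$ has norm at most $\|x\|/2$, whence $X^*=\{0\}$. The first
coordinate of $S(x)$ is $\frac52\sin(t/5)\ge2t/5$ for $t\in[0,1]$. With $b=1$,
$x_0=(1,0)$ and no errors,
\[
r_1\ge1-\alpha+\tfrac4{25}\alpha>1-\alpha+\tfrac1{100}\alpha=(1-q)r_0 .
\]
\end{example}

\begin{example}[A nonconvex solution set]\label{ex:spiral}
There is a monotone problem in $\mathbb R^3$ satisfying Assumptions~\ref{as:F}
and~\ref{as:K}, with $\beta<0.9$, and a run of \eqref{alg} in which
\[
b=1,\qquad r_0=\delta'_0=0,\qquad\delta_0=1,\qquad r_1>0.9\,\alpha .
\]
Bound \eqref{main} would give $r_1\le\alpha\beta$, so the hypothesis ``(a) or (b)''
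cannot be deleted. The construction is in Appendix~\ref{app}.
\end{example}

\section{Conclusion}\label{sec:conclusion}
Once corrected, the error bound of \cite{AJ} follows by applying one contraction
estimate twice and averaging the two solutions involved. For nonconvex solution sets
its constants can fail, and Theorem~\ref{thm:general} provides a substitute.
Example~\ref{ex:spiral} uses an inexact projection. We do not know whether
error-free iterations with $b\le1$ retain the factor $1-q$ for every nonconvex
solution set.

\appendix
\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A\arabic{equation}}
\section{Construction of Example~\ref{ex:spiral}}\label{app}
The solution set will be a curve that twists slowly across scales, a device familiar
from the theory of nearly isometric maps (cf.\ \cite{J}).

\medskip\noindent{\bf The problem.}
Identify $\mathbb R^3$ with $\mathbb R\times\mathbb C$, and fix a small
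$\varepsilon\in(0,1/5)$. Since $\int_0^1dr/r=\infty$, there are $\alpha\in(0,1)$ and
a smooth $\theta:[0,1]\to\mathbb R$ with $\theta=\pi$ on $[0,\alpha]$, $\theta(1)=0$
and $|r\theta'(r)|\le\varepsilon$. Define
\begin{align*}
X&=\{(t,z):|t|\le\tfrac45,\ |z|\le\tfrac35\},
& v(r)&=\big(\tfrac45,\tfrac35e^{i\theta(r)}\big),\\
m(t)&=\tfrac34\,t\,e^{i\theta(5|t|/4)},
& Q(r)&=I-v(r)v(r)^\top,\\
K(t,z)&=[-\tfrac45,\tfrac45]\times\{m(t)\},
& g(x)&=Q(\|x\|)\,x ,
\end{align*}
where $v(r)$ is viewed as a real unit vector. Let $Q_0(t,z)=(0,z)$ and
$F(x)=0.99\,g(x)+0.01\,Q_0x$.

Since $|m'|\le\frac34(1+\varepsilon)$, Assumption~\ref{as:K} holds with
$\gamma=\frac34(1+\varepsilon)$. The points with $x\in K(x)$ form the graph of $m$,
which is $\{s\,v(|s|):|s|\le1\}$. On this graph $g=0$, so $F(x)$ is orthogonal to the
segment $K(x)$. Hence $X^*$ is the whole graph.

\medskip\noindent{\bf Monotonicity and Lipschitz continuity.}
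Integrating $\|v'(r)\|\le\varepsilon/r$ gives
\begin{equation}\label{A1}
p\,\|Q(r)-Q(p)\|\le p\,\|v(r)-v(p)\|\le\varepsilon(r-p),\qquad0\le p\le r\le1 .
\end{equation}
For $x,y\in X$ and $R=\max\{\|x\|,\|y\|\}$, it follows that
\begin{equation}\label{A2}
\|g(x)-g(y)-Q(R)(x-y)\|\le\varepsilon\|x-y\| .
\end{equation}
Indeed, by symmetry we may take $R=\|x\|$, and then the left side is
$\|(Q(R)-Q(\|y\|))y\|$.

Thus $F(x)-F(y)$ is within $\varepsilon\|x-y\|$ of $A(R)(x-y)$, where
$A(R)=0.99\,Q(R)+0.01\,Q_0$. This matrix has norm at most $1$. It is positive
definite, because the kernels of the two orthogonal projections are distinct lines.
Its least eigenvalue $a>0$ is independent of $R$ and $\varepsilon$, since changing
$\theta(R)$ conjugates $A(R)$ by a rotation about the first axis. So $F$ is monotone
for $\varepsilon\le a$, and both $F$ and $g$ are Lipschitz with constant
$L=1+\varepsilon$.

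\medskip\noindent{\bf Quadratic growth.}
Let $x\in X$, let $\bar x$ be any nearest point of the compact set $X^*$, and put
$h=x-\bar x$, $r=\|x\|$ and $s=\langle x,v(r)\rangle$. From $x=s\,v(r)+g(x)$ we get
$0\le r-|s|\le\|g(x)\|$. Hence \eqref{A1} gives
\[
\|h\|\le\|x-s\,v(|s|)\|\le\|g(x)\|+|s|\,\|v(r)-v(|s|)\|\le(1+\varepsilon)\|g(x)\|.
\]
Apply \eqref{A2} with $y=\bar x$, where $g$ vanishes. It first yields
$\|Q(R)h\|\ge\|g(x)\|-\varepsilon\|h\|\ge(1-2\varepsilon)\|h\|$, and then
\[
\langle g(x)-g(\bar x),h\rangle\ge\|Q(R)h\|^2-\varepsilon\|h\|^2
\ge(1-5\varepsilon)\|h\|^2 .
\]
Since $\langle Q_0h,h\rangle\ge0$, QG holds with $\mu_F=0.99(1-5\varepsilon)$. With
$\eta=1$, we have $\beta\to\frac34+\sqrt{0.02}<0.9$ as $\varepsilon\to0$.

\medskip\noindent{\bf The run.}
Take $b=1$, the value of $\alpha$ chosen above, and $x_0=0\in X^*$. Let $e_0=v(1)$
and let all other errors vanish, so $\delta_0=1$ and $\delta'_0=0$. Then
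$u_0=v(1)\in X^*$, so $s_0=v(1)$ and $x_1=\alpha v(1)$. Because
$\langle v(1),v(\alpha)\rangle=7/25$, we have $\|g(x_1)\|=24\alpha/25$. The map $g$
is $(1+\varepsilon)$-Lipschitz and vanishes on $X^*$, so
\[
r_1\ge\frac{24\,\alpha}{25(1+\varepsilon)}>0.9\,\alpha>\alpha\beta
\]
for all sufficiently small $\varepsilon$. \qed

\end{document}
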